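\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\saer}{\textsc{saer}}
\newcommand{\raes}{\textsc{raes}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}

\title{\textbf{Parallel Load Balancing with Final Answers:\\
Lower Bounds on Low-Degree Client-Server Topologies}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ clients and $n$ servers joined by a bipartite graph, where every client has to place one ball on a neighboring server. Clementi, Natale and Ziccardi obtained constant maximum load in $O(\log n)$ rounds on almost-regular graphs of degree $\Omega(\log^2 n)$, and asked about smaller degrees. Their protocol has \emph{final answers}: a ball makes one request per round, servers only say accept or reject, and an accepted ball stays where it is. We prove that no such protocol can do without a degree hypothesis.

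For every fixed $\Delta\ge2$, beating the trivial load $\Delta$ on $\Delta$-regular graphs with final answers takes $n^{\Theta(1)}$ rounds. This holds even if clients draw identifiers and send messages of any length. With unrestricted communication, load $2$ is known to be achievable in $O(\log n)$ rounds.

For two narrower classes we obtain tight bounds at larger degrees. If clients send only requests and stop within $\log^{1/4}n$ rounds, the best load on graphs with client degree $\Delta\le\log^{1/6}n$ and server degree at most $\Delta+1$ is $\Theta(\min\{\Delta,\log\log n\})$. In the asynchronous version, where balls try uniformly random neighbors at Poisson times, constant load on regular graphs of degree $\Delta\to\infty$ is possible if and only if $\Delta=\Omega(\log n)$. This last lower bound allows any server rule and unlimited time.
\end{abstract}

\section{Introduction}

\subsection{The Framework and our Goal}

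In client-server load balancing, a bipartite graph specifies which servers each client may use, and it is also the communication network. The task is to place the clients' balls so that no server holds many of them.

Clementi, Natale and Ziccardi \cite{CNZ20} analyze a protocol called \saer, a variant of the protocol \raes\ of Becchetti et al.\ \cite{BCNPT20}. In each round, every unplaced ball asks a uniformly random neighbor, which accepts or rejects it according to a threshold. On almost-regular graphs of degree $\Omega(\log^2n)$, \saer\ reaches constant load in $O(\log n)$ rounds with $O(n)$ messages, w.h.p.\footnote{That is, with probability at least $1-n^{-\gamma}$ for some constant $\gamma>0$.} They leave open what this protocol and its variants can do when the degree is $o(\log^2n)$.

The problem itself gives no reason for a degree hypothesis. Every regular bipartite graph has an assignment of load $1$, and one of load $2$ can be found in $O(\log n)$ rounds of the \textsc{local} model at every degree \cite{BMNSU25}. One might therefore hope to remove the hypothesis with better rules. Servers could save capacity for later, watch their clients disappear, or signal to each other through the timing of their acceptances. Clients could announce names and priorities.

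Our goal is to find the limits of all such rules. We keep three features of \saer\ and \raes: a ball makes at most one request per round, servers send nothing except accept and reject, and an acceptance cannot be undone. We say that a protocol with these features has \emph{final answers}.

\subsection{Our Contribution}

Call a graph \emph{near-regular of degree $\Delta$} if all clients have degree $\Delta$ and all servers have degree at most $\Delta+1$. Such graphs are almost-regular in the sense of \cite{CNZ20}, and by Hall's theorem they have assignments of load at most $2$. We prove three lower bounds.

\begin{enumerate}
\item \emph{All protocols with final answers (Theorem \ref{thm:general}).} For each fixed $\Delta\ge2$, load less than $\Delta$ on $\Delta$-regular graphs requires $n^{\Omega(1)}$ rounds, and polynomially many rounds suffice. So in subpolynomial time nothing improves on accepting every request. Moreover, within $2^{\sqrt{\log n}}$ rounds, a constant load $L$ is impossible on near-regular graphs for all degrees $L<\Delta\le(\frac13\log\log n)^{1/(L+7)}$.

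\item \emph{Clients that send only requests (Theorem \ref{thm:short}).} Load $L$ on near-regular graphs of degree $\Delta\ge4L+2$ requires $\log n/(2^{O(L)}\Delta^4)$ rounds. For $\Delta\le\log^{1/6}n$, the best load achievable in $\log^{1/4}n$ rounds is $\Theta(\min\{\Delta,\log\log n\})$.

\item \emph{Asynchronous uniform requests (Theorem \ref{thm:async}).} Let the clients behave as in \saer, except that they act at Poisson times. If $\Delta\to\infty$ and $\Delta=o(\log n)$, no server rule achieves constant load on $\Delta$-regular graphs, however long it runs. If $\Delta=\Omega(\log n)$, a fixed threshold does.
\end{enumerate}

\noindent\textbf{Lower-Bound Analysis: An Overview.}
An unplaced client has heard only rejections, so it carries no information from one server to another. A server therefore runs in isolation until one of its clients is placed elsewhere. We build a small graph, a \emph{trap}, in which all servers of some client stay isolated forever and never accept it.

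These servers may accept other clients, and each such client has to stay available until the right round. Its other servers must then stay isolated up to that round, which imposes conditions on their own clients, and so on. We express all these conditions as one linear system and solve it by Farkas' lemma. The size of the solution does not depend on the running time. Long identifiers cannot be forced to coincide, but a box inequality shows that, often enough, they all lead to the same decisions.

When the clients can be forced to behave identically, an explicit and much smaller trap gives Theorem \ref{thm:short}. Traps rely on simultaneous acceptances, which never occur in continuous time. For Theorem \ref{thm:async} we instead hide a chain of nested server sets in the graph, and show that the protocol fills the innermost set with noticeable probability.

\medskip
\noindent\textbf{Remark.}
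We do not determine the degree threshold for general synchronous protocols. For those that use $\Theta(\log n)$ rounds, our general bound is the one in item 1. For \saer\ and \raes\ themselves, an elementary example rules out constant load when $\Delta\to\infty$ and $\Delta=o(\log n)$ (Appendix \ref{app:saer}). All our hard instances contain many small components, as the hypotheses of \cite{CNZ20} allow.

\subsection{Previous Work}

\noindent\textbf{Parallel Lower Bounds on the Complete Bipartite Graph.}
Adler et al.\ \cite{ACMR98} prove trade-offs between rounds and load for symmetric non-adaptive protocols. Lenzen and Wattenhofer \cite{LW16} show that symmetric protocols with $O(n)$ messages need $(1-o(1))\log^*n$ rounds for constant load. Lenzen, Parter and Yogev \cite{LPY19} bound the running time of threshold protocols with many more balls than bins. They also observe that the state of an unplaced ball depends only on its own randomness, which is our starting point. On the complete graph an acceptance never makes the remaining instance infeasible. On a constrained topology it can.

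\smallskip
\noindent\textbf{Distributed Algorithms on Restricted Graphs.}
The closest works are \cite{BCNPT20,CNZ20}, which give upper bounds for linear degree and for degree $\Omega(\log^2n)$, respectively. With unrestricted two-way communication much more is possible; see, for instance, \cite{ABL20}. Brandt et al.\ \cite{BMNSU25} deterministically match all clients in $O(\log_{\delta/r}n)$ \textsc{local} rounds when client degrees are at least $\delta$ and server degrees are at most $r<\delta$. Splitting each server in two gives the load-$2$ algorithm quoted above. Theorem \ref{thm:general} thus separates final answers exponentially from the \textsc{local} model, already on $3$-regular graphs. We know of no earlier separation of this kind.

\smallskip
\noindent\textbf{Online Algorithms on Restricted Graphs.}
Irrevocable decisions are well understood when an adversary presents the clients one at a time. Azar, Naor and Rom \cite{ANR95} use nested server sets to prove a logarithmic lower bound. For randomized online rounding of a fractional assignment, Lattanzi et al.\ \cite{LLMV20} prove a loss of $\Omega(\log\log n/\log\log\log n)$, matched by Li and Xian \cite{LX21}. We borrow the nested sets and the use of many independent small instances from these works. Their bounds do not apply here, because all our clients are present from the start and the protocol decides when each one is placed.

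\section{The Model and the Main Theorems}

\subsection{Preliminaries}

Logarithms are to base $2$, and $[k]=\{1,\dots,k\}$. Throughout, $\Delta\ge2$ and $L,T\ge1$ are integers, and $n$ exceeds a suitable absolute constant.

An instance is a simple bipartite graph with $n$ clients and $n$ servers. Each client has one ball, which is a legal input for every request number $d\ge1$ in \cite{CNZ20}. A client is \emph{alive} until its ball is placed. Every node numbers its links from $1$ to its degree, and these numberings are part of the instance. The number that a client gives to a link is the \emph{port} of that link.

\subsection{Protocols with Final Answers}

All clients run one program and all servers run another. The programs may depend on $n$ and $\Delta$. Each node knows its degree and the round number, and has private randomness and unlimited memory. A round has two phases.
\begin{description}
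\item[Phase 1.] Each client sends arbitrary messages on its links. An alive client may mark one of its messages as a \emph{request}.
\item[Phase 2.] Each server answers each request with accept or reject, and sends nothing else. An accepted client is permanently placed on that server.
\end{description}
An execution is \emph{$(L,T)$-successful} if, after round $T$, all clients are placed and every load is at most $L$.

The random string of a client is its \emph{seed}. A long seed can serve as an identifier. The protocol has \emph{client randomness $R$} if some seed has probability at least $2^{-R}$. It is \emph{request-only} if clients send nothing but requests without content, as in \saer. For a request-only protocol with $T$ rounds, we may take the seed to be the list of ports that the client would try. Hence $R\le T\log(\Delta+1)$.

In the \emph{asynchronous model}, each client has an independent Poisson clock of rate $1$. At each ring, an alive client sends a request without content to a uniformly random neighbor, which gives a final answer at once. When a client is placed, all its neighbors are notified. A \emph{server rule} is any randomized rule that answers on the basis of the server's whole history, including the times and link numbers of all requests and notifications. An execution is \emph{$L$-successful} if all clients are eventually placed and every load is at most $L$.

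\subsection{Statement of the Bounds}

\begin{theorem}\label{thm:general}
Let $2\le k\le\Delta$ and $2^{\Delta^{k+6}}\log(T+1)\le\frac12\log n$. For every protocol with final answers there is a near-regular instance of degree $\Delta$ on which it is $(k-1,T)$-successful with probability at most $\exp(-n^{1/3})$. If $k=\Delta$, the instance is $\Delta$-regular.
\end{theorem}

\begin{theorem}\label{thm:short}
Let $\Delta\ge4L+2$ and $2^{13L}\Delta^3\bigl(R+\Delta\log(T+1)\bigr)\le\frac12\log n$. For every protocol with final answers and client randomness $R$ there is a near-regular instance of degree $\Delta$ on which it is $(L,T)$-successful with probability at most $\exp(-n^{1/3})$.
\end{theorem}

For request-only protocols $R+\Delta\log(T+1)\le2\Delta T$, so the second hypothesis holds whenever
\begin{equation}\label{eq:reqonly}
2^{13L+2}\Delta^4\,T\le\log n .
\end{equation}

\begin{theorem}\label{thm:async}
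Let $1000L^3\le\Delta\le\log n/\bigl(8(200L^2)^L\bigr)$. For every server rule in the asynchronous model there is a $\Delta$-regular instance on which it is $L$-successful with probability at most $\exp(-n^{1/3})$.
\end{theorem}

The matching upper bounds use standard arguments and are proved in Appendix \ref{app:upper}.

\begin{prop}\label{prop:upper}
Each of the following guarantees holds w.h.p.
\begin{enumerate}
\item[(a)] On $\Delta$-regular instances, some protocol with final answers achieves load at most $\Delta-1$ in $O(\Delta n^5)$ rounds.
\item[(b)] On near-regular instances of degree $\Delta$, some request-only protocol achieves load $O(\lambda)$ in $O(\Delta\lambda)$ rounds, where $\lambda=\log\Delta+\log\log n$.
\item[(c)] On $\Delta$-regular instances in the asynchronous model, let each server accept until its load is $L\ge6+4(\log n)/\Delta$. Then all clients are placed in time $O(\log n)$ with $O(n)$ requests.
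\end{enumerate}
\end{prop}

\begin{cor}\label{cor:main}
For protocols with final answers that succeed w.h.p., the following hold.
\begin{enumerate}
\item[(i)] For fixed $\Delta$, the number of rounds needed for load less than $\Delta$ on $\Delta$-regular instances is $n^{\Theta(1)}$.
\item[(ii)] If $L<\Delta\le(\frac13\log\log n)^{1/(L+7)}$, load $L$ on near-regular instances cannot be achieved in $2^{\sqrt{\log n}}$ rounds.
\item[(iii)] If $\Delta\le\log^{1/6}n$, the best load of a request-only protocol with $\log^{1/4}n$ rounds on near-regular instances is $\Theta(\min\{\Delta,\log\log n\})$.
\item[(iv)] If $\Delta\to\infty$, constant load on $\Delta$-regular instances is achievable in the asynchronous model if and only if $\Delta=\Omega(\log n)$.
\end{enumerate}
\end{cor}

\begin{proof}
For the lower bounds in (i) and (ii), use Theorem \ref{thm:general} with $k=\Delta$ and $k=L+1$. For (iii), take $L=\lfloor\min\{(\Delta-2)/4,(\log\log n)/200\}\rfloor$. Either $L=0$ and the lower bound is trivial, or Theorem \ref{thm:short} applies by \eqref{eq:reqonly}. For (iv), use Theorem \ref{thm:async}. The upper bounds follow from Proposition \ref{prop:upper} and the fact that no load can exceed $\Delta+1$.
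\end{proof}

The three proofs share two reductions. First, when the target load is $L$, we assume that \emph{no server ever accepts more than $L$ clients}. A server that is about to do so can reject from then on, and this changes no successful execution.

Second, it suffices to find one small bad component. A \emph{gadget} is a simple bipartite graph with link numberings in which clients have degree $\Delta$ and servers have degree at most $\Delta+1$. Its two sides may differ in size. On a gadget we always run the programs designed for size $n$.

\begin{lemma}\label{lem:copies}
Suppose that a protocol or server rule fails with probability at least $n^{-1/2}$ on a gadget with at most $\log n$ clients and at most $\log n$ servers. Then it succeeds with probability at most $\exp(-n^{1/3})$ on some near-regular instance of degree $\Delta$. If the gadget is $\Delta$-regular, so is the instance.
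\end{lemma}

\begin{proof}
Take $N=\lfloor n/((\Delta+1)\log n)\rfloor$ disjoint copies of the gadget. There remain $n_1\le n$ clients and $n_2\ge n\Delta/(\Delta+1)$ servers. Join the $i$-th remaining client to the remaining servers $i\Delta+1,\dots,i\Delta+\Delta$ modulo $n_2$. These servers get degree at most $\lceil n_1\Delta/n_2\rceil\le\Delta+1$, and exactly $\Delta$ if $n_1=n_2$. The copies run independently and $\Delta\le\log n$, so the success probability is at most $(1-n^{-1/2})^N\le\exp(-n^{1/3})$.
\end{proof}

\section{Proof of Theorem \ref{thm:general}: Arbitrary Protocols}

We first describe what a server does while nobody interferes with its clients.

\begin{definition}
Consider a server of degree $k$ whose link $j$ has port $\theta_j$ and leads to a client with seed $x_j$. Its \emph{solo run} is the execution of the server and its $k$ clients, for $T$ rounds, in which all requests to other servers are rejected. The \emph{outcome} is the vector $a\in([T]\cup\{\infty\})^k$, where $a_j$ is the round in which the client on link $j$ is accepted, or $\infty$ if it is not accepted. The \emph{schedule} $a(\bx,\theta)$ is the most likely outcome over the server's coins, with ties broken lexicographically.
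\end{definition}

The schedule occurs with probability at least $(T+1)^{-k}$. If the target load is $L$, it has at most $L$ finite entries.

\begin{definition}
Let each server $u$ of a gadget be given a vector $a(u)\in([T]\cup\{\infty\})^{\deg u}$. The gadget is a \emph{trap} for these vectors if its nodes can be given \emph{deadlines} $\tau\in[T]\cup\{\infty\}$ such that some client has deadline $\infty$, and
\begin{equation}\label{eq:trap}
\tau(v)=\min\{a_j(u),\tau(u)\}\qquad\text{whenever link $j$ of server $u$ leads to client $v$.}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:trap}
In a trap, fix all seeds and coins so that the solo run of each server $u$ has outcome $a(u)$. Then, in the real execution, some client is alive after round $T$.
\end{lemma}

\begin{proof}
We show that no client $v$ is placed in a round $t\le T$ with $t<\tau(v)$. Suppose otherwise, and take the least such $t$. Let $u$ be the server that accepts $v$, on its link $j$. By \eqref{eq:trap}, we have $t<\tau(u)$ and $t<a_j(u)$.

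The server $u$ behaves as in its solo run up to and including the first round $s$ in which one of its clients is accepted by another server. Since $t<a_j(u)$, such a round exists and $s<t$. Let $w$ be that client, on link $i$ of $u$. By the minimality of $t$, we have $\tau(w)\le s<\tau(u)$, so \eqref{eq:trap} gives $a_i(u)=\tau(w)\le s$. Hence $u$ itself accepts $w$ by round $s$. This is impossible, because $w$ makes at most one request per round and none after it is placed.
\end{proof}

The main step is that traps exist for every table of schedules, with a size independent of $T$.

\begin{lemma}\label{lem:exist}
Let $2\le k\le\Delta$. For each $\theta\in[\Delta]^k$, let $a(\theta)\in([T]\cup\{\infty\})^k$ have at least one infinite entry. Then there is a gadget with $M\le\Delta^{2k^2\Delta^{k+1}}$ servers, all of degree $k$, with the following properties.
\begin{enumerate}
\item The clients form $k$ classes of size $M/\Delta$, and link $j$ of every server leads to class $j$.
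\item It is a trap for the vectors $a(u)=a(\theta(u))$, where $\theta(u)$ lists the ports of the links of $u$.
\end{enumerate}
\end{lemma}

We derive Theorem \ref{thm:general} from this lemma. The target load is $k-1$, so every schedule of a degree-$k$ server has an infinite entry. Each $k$-tuple $\bx$ of seeds determines a table $(a(\bx,\theta))_{\theta\in[\Delta]^k}$, and there are at most $(T+1)^{k\Delta^k}$ tables. Fix the most likely table for $k$ independent seeds, and let $F$ be the set of tuples that produce it. Then $F$ has probability $\alpha\ge(T+1)^{-k\Delta^k}$.

Run the protocol on the gadget that Lemma \ref{lem:exist} gives for this table. By the box inequality (Fact \ref{fact:box}), with probability at least $\alpha^{(M/\Delta)^k}\ge(T+1)^{-kM^k}$, every choice of one client per class has its tuple of seeds in $F$. For such seeds, each server $u$ has schedule $a(\theta(u))$. The servers' coins are independent, so all solo runs follow their schedules with probability at least $(T+1)^{-kM}$. By Lemma \ref{lem:trap}, the protocol fails with probability at least $(T+1)^{-2kM^k}$. Finally,
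\[
\log(2kM^k)\le\Delta+2\Delta^{k+4}\log\Delta\le\Delta^{k+6}.
\]
By the hypothesis of the theorem, the failure probability is at least $n^{-1/2}$ and $M\le\log n$. The gadget has $kM/\Delta\le M$ clients, and it is $\Delta$-regular if $k=\Delta$. Lemma \ref{lem:copies} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:exist}}

\noindent\textbf{A Linear System.}
Let $\sT$ be the set of all entries of the table. Then $\infty\in\sT$ and $|\sT|\le k\Delta^k$. For $\theta\in[\Delta]^k$ and $\tau\in\sT$, the unknown $w(\theta,\tau)\ge0$ is the number of servers with port vector $\theta$ and deadline $\tau$, up to scaling. According to \eqref{eq:trap}, the number of links with port $p$ that must lead to clients of class $j$ and deadline $t\in\sT$ is
\[
y(j,t,p)=\sum_{\theta,\tau}w(\theta,\tau)\,\mathbf 1\bigl[\theta_j=p,\ \min\{a_j(\theta),\tau\}=t\bigr].
\]
A client uses each port once, and we need a server with infinite deadline. So we ask for
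\begin{equation}\label{eq:system}
y(j,t,p)-y(j,t,1)=0\quad(j\in[k],\ t\in\sT,\ 2\le p\le\Delta),\qquad\sum_\theta w(\theta,\infty)=1 .
\end{equation}

\noindent\textbf{Feasibility.}
Suppose that \eqref{eq:system} has no nonnegative solution. Farkas' lemma (Fact \ref{fact:farkas}) gives multipliers $z_{j,t,p}$ for the homogeneous equations and a negative multiplier for the last one. Put $\psi_{j,t}(p)=z_{j,t,p}$ for $p\ge2$, and $\psi_{j,t}(1)=-\sum_{p\ge2}z_{j,t,p}$. Each function $\psi_{j,t}$ sums to zero over $[\Delta]$, and for all $\theta$ and $\tau$,
\begin{equation}\label{eq:dual}
\sum_{j=1}^k\psi_{j,\min\{a_j(\theta),\tau\}}(\theta_j)\ge0,\qquad\text{with strict inequality if }\tau=\infty .
\end{equation}

For each class $j$, let $t_j$ be the least $t\in\sT$ for which $\psi_{j,t}$ is not identically zero, and choose $\theta_j$ with $\psi_{j,t_j}(\theta_j)<0$. If there is no such $t$, choose $\theta_j$ arbitrarily. For this vector $\theta$, let
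\[
J=\{j:\ t_j\text{ exists and }t_j\le a_j(\theta)\}.
\]
The terms of \eqref{eq:dual} with $j\notin J$ vanish for every $\tau$. If $J$ is empty, the sum is zero at $\tau=\infty$, contradicting \eqref{eq:dual}. Otherwise take $\tau=\min_{j\in J}t_j$. The term of $j\in J$ is then $\psi_{j,\tau}(\theta_j)$, which is zero if $t_j>\tau$ and negative if $t_j=\tau$. So the sum is negative, again contradicting \eqref{eq:dual}.

\smallskip
\noindent\textbf{Size.}
The system has at most $D=k^2\Delta^{k+1}$ equations. Each column of its matrix is an integer vector of Euclidean norm at most $\sqrt{k(\Delta-1)+1}\le\Delta$. Take a nonnegative solution supported on linearly independent columns, and a nonsingular square submatrix $B$ that uses all these columns. Multiply the solution by $|\det B|$. By Cramer's rule and Hadamard's inequality, its entries become integers of size at most $\Delta^D$. Their sum is $M\le D\Delta^D\le\Delta^{2D}$.

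\smallskip
\noindent\textbf{Wrapping up.}
Use this integer solution to create $w(\theta,\tau)$ servers for each pair $(\theta,\tau)$, and $y(j,t,1)$ clients of class $j$ and deadline $t$. For each $p$, match port $p$ of these clients bijectively with the links counted by $y(j,t,p)$. Each server has one link into each class, so the graph is simple and each class has $M/\Delta$ clients. Condition \eqref{eq:trap} holds by construction. Some server has deadline $\infty$, and its vector has an infinite entry, so some client has deadline $\infty$. \qed

\section{Proof of Theorem \ref{thm:short}: Clients with Short Seeds}

Fix a seed $x$ of probability at least $2^{-R}$. We construct a trap for the event that all clients draw $x$.

Let $k_1=\Delta$ and $k_2=\Delta-L-1$. For $i\in\{1,2\}$ and $p\in[\Delta]$, a server of \emph{kind} $(i,p)$ has degree $k_i$, and all its links have port $p$. Let $a(i,p)$ be its schedule when all seeds equal $x$. Let $\sT$ be the set of entries of these $2\Delta$ schedules, so that $\infty\in\sT$ and $|\sT|\le2L\Delta+1\le3L\Delta$. For $t\in\sT$, put
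\[
r_{i,p}(t)=|\{j:a_j(i,p)\ge t\}|\in[k_i-L,\,k_i].
\]
All these numbers are at least $\Delta-2L-1\ge\Delta/2$. The two degrees are chosen so that $1\le r_{1,p}(t)-r_{2,p}(t)\le2L+1$. Hence $\gcd(r_{1,p}(t),r_{2,p}(t))$ divides $\Lambda=\operatorname{lcm}(1,\dots,2L+1)$.

\smallskip
\noindent\textbf{Construction by Backward Induction.}
Write $W_{i,p}(t)$ for the number of servers of kind $(i,p)$ with deadline at least $t$. Call the right-hand side of \eqref{eq:trap} the \emph{value} of a link. The number of links with port $p$ and value at least $t$ is $\sum_ir_{i,p}(t)W_{i,p}(t)$. We arrange that
\begin{equation}\label{eq:Z}
\sum_{i=1}^2r_{i,p}(t)W_{i,p}(t)=Z(t)\qquad\text{for all }p\in[\Delta],\ t\in\sT,
\end{equation}
where $Z(t)>0$ does not depend on $p$.

Process $\sT$ in decreasing order. Let $t^+$ be the successor of $t$ in $\sT$, with the convention that $W_{i,p}$ and $Z$ vanish at $\infty^+$. Put $Y_p=\sum_ir_{i,p}(t)W_{i,p}(t^+)$. Let $Z(t)$ be the least multiple of $\Lambda$ that is at least $\Delta^2+\max_pY_p$.

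Fix $p$ and abbreviate $r_i=r_{i,p}(t)$. The number $Z(t)-Y_p$ is divisible by $\gcd(r_1,r_2)$, so it equals $r_1w_1+r_2w_2$ for some integers with $0\le w_1<r_2$. It is at least $\Delta^2\ge r_1r_2$, so $w_2\ge0$. Creating $w_i$ servers of kind $(i,p)$ with deadline $t$ gives \eqref{eq:Z}.

For every port $p$, there are now exactly $Z(t)-Z(t^+)$ links of value $t$. Create that many clients with deadline $t$, and give each of them one such link for every $p$. The graph is simple, since links with different ports belong to different servers. As $Z(\infty)>0$, it is a trap.

\smallskip
\noindent\textbf{Size and Probability.}
For finite $t\in\sT$, let $g_t=\prod_{i,p}r_{i,p}(t)/r_{i,p}(t^+)$. Every factor is at least $1$, so $Y_p\le g_tZ(t^+)$ and $Z(t)\le g_tZ(t^+)+\Delta^2+\Lambda$. The product of the $g_t$ telescopes:
\[
\prod_tg_t=\prod_{i,p}\frac{k_i}{r_{i,p}(\infty)}\le\Bigl(1+\frac{2L}{\Delta}\Bigr)^{2\Delta}\le e^{4L}.
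\]
Since $\Lambda\le3^{2L+1}$ (Fact \ref{fact:misc}), the number of clients is
\[
m=Z(\min\sT)\le|\sT|(\Delta^2+\Lambda)e^{4L}\le9L(9e^4)^L\Delta^3\le2^{13L}\Delta^3 .
\]
The trap has $m\Delta$ links and at most $2m\le\log n$ servers. With probability at least $2^{-mR}(T+1)^{-m\Delta}\ge n^{-1/2}$, all clients draw $x$ and all solo runs follow their schedules. Lemmas \ref{lem:trap} and \ref{lem:copies} complete the proof. \qed

\section{Proof of Theorem \ref{thm:async}: The Asynchronous Case}

We let the servers of a gadget pool their information. Let $H$ be a random $\Delta$-regular gadget on a fixed set of servers, and consider the following \emph{game}. A player knows the distribution of $H$ but not $H$ itself. In each move, the player names a server that has load less than $L$ and has an alive neighbor. A uniformly random alive neighbor is placed on that server, and the neighborhood of this client is revealed. The player wins if all clients get placed.

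\begin{lemma}\label{lem:game}
Let each server of $H$ number its links independently and uniformly at random. Then no server rule is $L$-successful with probability greater than the best winning probability in the game.
\end{lemma}

\begin{proof}
By Poisson splitting, we may attach a clock of rate $1/\Delta$ to each pair (server, link number). These clocks are independent of each other, of $H$ and of the numberings. A ring produces a request exactly when the client on that link is alive.

Expose the link numbers of a client only when it is placed. The histories of the servers are determined by the clocks, their coins and the exposed numbers. Given all this and $H$, the unexposed numbers of each server are still matched uniformly to its alive neighbors, independently for different servers. So an accepted client is a uniform alive neighbor of the accepting server, and its number at each of its other servers is a uniform unexposed number. The player can therefore simulate the rule by generating the clocks, coins and numbers privately.
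\end{proof}

By fixing the player's coins, we may assume that the player is deterministic. We may also assume that play continues as long as a legal move exists.

\smallskip
\noindent\textbf{The Random Gadget.}
Set
\[
K=200L^2,\qquad b=\Bigl\lfloor\frac{\Delta}{L+1}\Bigr\rfloor\ge\frac{\Delta}{4L},\qquad m_i=\Delta K^{L+1-i}\quad(1\le i\le L+1).
\]
Let $S_1=[m_1]$ be the server set, and let $S_{i+1}$ be a uniformly random subset of $S_i$ of size $m_{i+1}$.

For each $i\le L$, split $S_i$ in increasing order into $\Delta$ \emph{columns} of $s_i=m_i/\Delta$ servers. Give each server of $S_i$ exactly $b$ \emph{slots} of level $i$, and create $bs_i$ \emph{clients of level $i$}. For each column independently, match these clients to the slots of the column by a uniformly random bijection.

Finally, split $S_{L+1}$ and each set $S_i\setminus S_{i+1}$ in increasing order into groups of $\Delta$ servers. Give each group as many \emph{padding clients}, adjacent to the whole group, as are needed to raise its degrees to $\Delta$. Every group gets at least one, since $Lb<\Delta$. The result is a simple $\Delta$-regular gadget with $m_1$ nodes on each side.

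Call a client \emph{$i$-inner} if it has level at least $i$, or if it pads a group contained in $S_i$. All neighbors of an $i$-inner client lie in $S_i$.

\smallskip
\noindent\textbf{The Stages.}
We follow the play through stages $1,\dots,L$. Stage $i$ ends when $h_i=Lm_{i+1}$ of its moves have been made at servers of $S_i$, or when no legal move remains. It is \emph{good} if both of the following events occur.
\begin{description}
\item[$A_i$:] every move of the stage at a server of $S_i$ places a client of level $i$.
\item[$B_i$:] at the end of the stage, every server of $S_{i+1}$ has load at least $i$.
\end{description}

\begin{lemma}\label{lem:stage}
Given that all earlier stages are good, stage $i$ is good with probability at least $2^{-3m_i}$.
\end{lemma}

If all stages are good, the servers of $S_{L+1}$ are full and their padding clients are alive, so the player loses. By Lemma \ref{lem:stage}, this has probability at least $2^{-3\sum_im_i}\ge2^{-4m_1}\ge n^{-1/2}$. By Lemma \ref{lem:game} and averaging, the server rule fails with at least this probability on some fixed gadget with fixed numberings. As $m_1\le\log n$, Theorem \ref{thm:async} follows from Lemma \ref{lem:copies}. \qed

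\subsection{Proof of Lemma \ref{lem:stage}}

Condition on a play in which stages $1,\dots,i-1$ are good, on the sets $S_1,\dots,S_i$, and on the clients of levels below $i$. Every server of $S_i$ then has load at least $i-1$, and all $i$-inner clients are alive. We also maintain by induction that the remaining choices in the construction of $H$ have their original distribution given $S_i$. This is trivial for $i=1$.

\smallskip
\noindent\textbf{The Event $A_i$.}
Consider a modified stage in which a move at $u\in S_i$ places a uniformly random alive neighbor of $u$ \emph{of level $i$}. We abort it as soon as some server of $S_i$ has fewer than $b/2$ such neighbors.

We first bound the probability of an abort. Moves outside $S_i$ do not involve clients of level $i$. A move at $u\in S_i$ uses a free slot of $u$. In each other column it uses a uniformly random free slot, because the unrevealed parts of the bijections are uniform. Since $h_i=\Delta s_i/(200L)\le bs_i/50$, each column always has at least $bs_i/2$ free slots.

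Fix $u'\in S_i$. It loses at most $L\le b/4$ slots through its own moves. Each other move in $S_i$ takes one of its slots with conditional probability at most $2/s_i$. The number of slots lost in this way is dominated by a binomial variable of mean $2h_i/s_i\le b/25$. By Fact \ref{fact:misc}, it reaches $b/4$ with probability at most $2^{-b/4}$. The hypothesis $\Delta\ge1000L^3$ gives
\[
\frac b4\ge\frac{\Delta}{16L}\ge1+\log\Delta+L\log K=1+\log m_1 .
\]
By a union bound, the modified stage aborts with probability at most $1/2$.

Now fix $H$ and a run of the modified stage that does not abort. For each move in $S_i$, the probability of its result in the true game is at least $(b/2)/\Delta\ge1/(8L)$ times its probability in the modified stage. The other moves have equal probabilities in both. Hence
\[
\Pr(A_i)\ge\tfrac12(8L)^{-h_i}\ge2^{-2m_i},
\]
where we used $h_i=m_i/(200L)$.

\smallskip
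\noindent\textbf{The Event $B_i$.}
Fix the clients of level $i$ and a play of the stage that satisfies $A_i$. In each move, the probability of the given result is the reciprocal of the number of alive neighbors of the named server. That number is $\Delta$ minus the number of its placed neighbors. So the probability of the play does not depend on $S_{i+1}$ or on any later choice in the construction. These choices therefore keep their original distribution after the conditioning, which also proves the induction step.

At the end of the stage, at least $m_{i+1}$ servers of $S_i$ have load at least $i$. Indeed, if $h_i$ moves were made in $S_i$, they involved at least $h_i/L=m_{i+1}$ distinct servers. If instead no legal move remains, all servers of $S_i$ are full, because each still has an alive padding client. Since $S_{i+1}$ is uniform,
\[
\Pr(B_i\mid A_i)\ge\binom{m_i}{m_{i+1}}^{-1}\ge2^{-m_i}.
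\]
Multiplying the two bounds proves the lemma. \qed

\section{Conclusions and Future Work}

No change of rules that keeps answers final can remove the degree hypothesis from the theorem of \cite{CNZ20}. At constant degree, even the smallest gain over the trivial load costs polynomial time. With asynchronous uniform requests on regular graphs, the hypothesis can be lowered to $\Omega(\log n)$ and no further.

The main open question is whether a synchronous protocol with final answers and polylogarithmic running time can reach constant load at some growing degree $\log^{o(1)}n$. By Theorem \ref{thm:short}, its clients would need $\log^{1-o(1)}n$ random bits each. Ruling it out by our method would require smaller traps and a more efficient substitute for the box inequality.

\appendix

\section{Mathematical Tools}

\begin{fact}[Farkas and Carath\'eodory; see \cite{S86}]\label{fact:farkas}
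If $Aw=c$ has no solution $w\ge0$, then some vector $z$ satisfies $z^{\top}A\ge0$ and $z^{\top}c<0$. If it has such a solution, then it has one supported on linearly independent columns of $A$.
\end{fact}

The next inequality is the counting form of Erd\H{o}s' box theorem \cite{E64}.

\begin{fact}[Box inequality]\label{fact:box}
Suppose that a $k$-tuple of independent seeds lies in $F$ with probability $\alpha$. Draw $k$ classes of $s$ seeds each, all independently. With probability at least $\alpha^{s^k}$, every tuple whose $j$-th seed comes from class $j$, for all $j$, lies in $F$.
\end{fact}

\begin{proof}
Let $P_i$ be this probability when the first $i$ classes have $s$ seeds and the others have one, so that $P_0=\alpha$. Given the seeds outside class $i$, let $f$ be the probability that one seed of class $i$ satisfies all its constraints. By Jensen's inequality, $P_i=\mathbf E[f^s]\ge(\mathbf E f)^s=P_{i-1}^s$.
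\end{proof}

\begin{fact}\label{fact:misc}
(i) If $X$ is binomial and $z\ge6\,\mathbf EX$, then $\Pr(X\ge z)\le2^{-z}$ \cite{MU17}.
(ii) For every $N\ge1$, $\operatorname{lcm}(1,\dots,N)\le3^N$ \cite{H72}.
(iii) A $b$-regular bipartite graph with $N$ nodes per side has at least $(b/e)^N$ perfect matchings \cite{E81}.
\end{fact}

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

A \emph{sweep} consists of $\Delta$ rounds in which each client, while alive, tries its ports in order.

\smallskip
\noindent\textbf{Part (a).}
The clients perform sweeps, and a placed client notifies its neighbors. A server becomes \emph{open} when one of its clients is placed elsewhere, and from then on it accepts every request. Each server also draws a uniform number in $[n^5]$. If it is not open when the sweep with that number starts, it accepts one request on its own initiative. Every load is at most $\Delta-1$.

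With probability $1-O(n^{-2})$, the numbers drawn differ pairwise by more than $3n$. Consider a component, and let $u_0$ be its first server to accept. While an open server has an alive client, a further client is placed within two sweeps. So, before any other server takes the initiative, we reach a state in which all clients of open servers are placed.

Let $A$ and $O$ be the placed clients and the open servers of the component in that state. Every neighbor of $A$ other than $u_0$ is open. If $u_0$ were not open, it would have exactly one neighbor in $A$, and counting links would give $\Delta|A|=\Delta|O|+1$. This is impossible. Hence no link leaves $A\cup O$, and all clients of the component are placed.

\smallskip
\noindent\textbf{Part (b).}
We combine shattering \cite{B91,BEPS16} with the proposal algorithm for maximal matchings \cite{HKP98}. In round $1$, each client asks a uniformly random neighbor. A server is \emph{jammed} if it receives at least $\ell=11+\lceil4\log\Delta\rceil$ requests. Jammed servers reject all these requests, and the other servers accept all. Afterwards the clients perform sweeps, and each server accepts only one request per sweep, at its first opportunity.

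By a union bound over disjoint sets of requesting clients, any $s$ given servers are all jammed with probability at most
\[
\left(\binom{2\Delta}{\ell}\Delta^{-\ell}\right)^s\le(2e/\ell)^{\ell s}\le2^{-\ell s}.
\]
Join two servers if their distance is at most $4$. This auxiliary graph has maximum degree at most $\Delta^4$, so it has at most $n(4\Delta^4)^s$ connected sets of size $s$, as one sees by counting rooted plane spanning trees. For $s=\lceil\log n\rceil$, w.h.p.\ none of these sets is entirely jammed.

Consider the graph that remains after round $1$ when the placed clients are deleted. Each of its clients has a jammed neighbor, so the jammed servers of one component are connected in the auxiliary graph. Each component therefore has at most $s(\Delta+1)$ clients.

Let $A$ and $A'$ be the alive clients of one such component before and after a sweep. The set $A'$ has at least $|A'|/2$ neighbors. Each of them rejected a request during the sweep, so it accepted a client of $A$. Thus $|A'|\le\frac23|A|$. After $O(\lambda)$ sweeps all clients are placed, and every load is at most $\ell+O(\lambda)=O(\lambda)$.

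\smallskip
\noindent\textbf{Part (c).}
Stop the process as soon as at least half of the neighbors of some client are full. Fix a client $v$ with neighborhood $N(v)$. For each client $w$ put $q_w=|N(w)\cap N(v)|/\Delta$, so that $\sum_wq_w=\Delta$.

Given the past and the identity $w$ of the next client to be placed, its server is uniform among its non-full neighbors. Until the stop, this server lies in $N(v)$ with probability at most $2q_w$. Let $X$ count the clients placed in $N(v)$. Then $2^X\exp(-2\sum_{w\text{ placed}}q_w)$ is a supermartingale along the stopped sequence of placements. So $\mathbf E[2^X]\le e^{2\Delta}\le2^{3\Delta}$ at the end.

If $v$ causes the stop, then $X\ge L\Delta/2$. This has probability at most $2^{3\Delta-L\Delta/2}\le n^{-2}$. So w.h.p.\ the process is never stopped. Until a stop, each request is accepted with conditional probability at least $1/2$. A given client is thus alive at time $t$, with no stop so far, with probability at most $e^{-t/2}$. Likewise, the number of requests before a stop is dominated by the number of fair coin tosses needed to get $n$ heads. The bounds on time and requests follow. \qed

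\section{\saer\ and \raes\ below Logarithmic Degree}\label{app:saer}

With capacity $L$, a \raes\ server accepts all requests of a round unless its load would exceed $L$, in which case it rejects them all. A \saer\ server accepts all requests of a round if it has received at most $L$ requests in total, and otherwise rejects them all.

\begin{prop}
There is a constant $\varepsilon>0$ such that, if $L\le\Delta\le\varepsilon\log n/(L\log(2L))$, then \saer\ and \raes\ with capacity $L$ terminate with probability at most $\exp(-n^{1/3})$ on some near-regular instance of degree $\Delta$.
\end{prop}

\begin{proof}
Take a client $v$ with a set $S$ of $\Delta$ neighbors, and $L$ groups of $\Delta$ further clients. Let $b=\lfloor\Delta/L\rfloor$. Join each group to $S$ by a $b$-regular bipartite graph, and join it completely to $\Delta-b$ servers of its own.

By Fact \ref{fact:misc}, with probability at least $(2eL)^{-L\Delta}$ the first requests of every group form a perfect matching onto $S$. All servers of $S$ then become full, except the server $u$ asked by $v$, which rejects its $L+1$ requests. Under \saer, the client $v$ can now never be placed. Under \raes, with probability at least $\Delta^{-L}/2$ the other $L$ rejected clients ask $u$ again in round $2$ while $v$ does not, and then $u$ is full as well. In both cases the gadget fails with probability at least $2^{-O(\Delta L\log(2L))}$, and Lemma \ref{lem:copies} applies.
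\end{proof}

\end{document}
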